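# THE LAGRANGE MULTIPLIER RULE AT ABNORMAL CURVES: COMPLEX VARIATIONS FOR ANALYTIC DATA AND A SIGN CRITERION FOR REAL VARIATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper treats first order conditions for the restricted variational problem and the nonlinear optimal control problem with fixed end points, at curves which need not be normal. For analytic restrictions and an analytic curve, we prove that a normal Lagrange multiplier exists if and only if the action is stationary under the complex variations which satisfy the restrictions exactly. No assumption is made on the corank or on the order of degeneracy. For real variations we assume analytic data, or smooth data whose Lie brackets along the curve have constant ranks and span the state space. The rule then holds on all subarcs, for all systems with a given leading part, if and only if the leading forms of the end point map satisfy an indefiniteness condition on every subarc.

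KEY WORDS & PHRASES: *Lagrange multiplier rule, Formal stationarity, Abnormal curves, Nonlinear optimal control, Graded approximation*

## 1. INTRODUCTION

The subject of this paper is the multiplier rule for curves with fixed end points which are tangent to a distribution, or are trajectories of a control system. We study stationary curves and do not assume minimality. The main theorem of BUS [1982, Theorem 3.8], which he traces to course notes of Takens, says that a curve lifts to a characteristic curve of the differential of the Cartan form exactly when it is *formally* stationary. This means stationary under all variations which satisfy the restrictions to first order.

One would like to draw the same conclusion from the variations which satisfy the restrictions exactly. Bus leaves this question open for general distributions. He asserts a positive answer for analytic affine systems (his Proposition 5.3) and conjectures one for smooth systems. The answer is positive at normal curves (BLISS [1930], HSU [1992]). At abnormal curves it is negative in general, as the work of BRYANT & HSU [1993] and MONTGOMERY [1994] makes clear. Example 2.4 below contradicts his proposition directly.

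We prove the following for a curve of arbitrary corank $c$.

1. If the restrictions and the curve are analytic, every formal variation is a sum of at most $c+2$ velocities of exact *complex* variations. So, for such data, formal stationarity in Bus's theorem can always be replaced by stationarity under these variations. We also determine the closure of the set of their velocities (Theorem 4.2).
2. For analytic data, or smooth data which are equiregular along the curve (Definition 3.1), *real* variations suffice unless certain leading forms of the end point map have a sign on subarcs. Where such a sign occurs, a change of the restrictions in higher order terms destroys the rule (Theorem 5.3). Proposition 5.4 gives a sufficient condition in terms of Lie brackets.

The positive results at abnormal points known to us need a nondegeneracy hypothesis. AVAKOV [1985] and TRET'YAKOV [1984] obtain tangent directions along which a higher derivative is assumed to be surjective. AGRACHEV & SARYCHEV [1996] and ARUTYUNOV [1998] use the index of the second variation. BOAROTTO, MONTI & SOCIONOVO [2022] treat arbitrary orders for minimizers of corank one, under a finite codimension assumption. Our first result has no hypothesis of this kind.

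Two other results are close to ours in spirit. BEAUCHARD, BUSNOT LAURENT & MARBACH [2024] show that sign obstructions to local controllability at an equilibrium disappear for complex inputs. DEL PINO & SHIN [2020] show that the singular germs of an analytic bracket generating distribution have infinite codimension.

Several tools are borrowed. The weighted coordinates of Section 3 follow AGRACHEV, GAMKRELIDZE & SARYCHEV [1989], BIANCHINI & STEFANI [1990] and BELLAÏCHE [1996]; the versions we need are proved in the appendices. Regular loops are the device of the return method of CORON [1992]. Serre's criterion is applied to forms with a small singular locus, as in ANANYAN & HOCHSTER [2020].

Throughout, $I=[a,b]$, and subintervals are compact and have nonempty interior. Data are $C^\infty$, and "analytic" means real analytic. The complexification of a real vector space $V$ is written $V_{\mathbb C}$, and $V_{\mathbb R}=V$.

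## 2. THE RESTRICTED VARIATIONAL PROBLEM

Let $S$ be a distribution of constant dimension on a manifold $M$, with annihilator $E\subset T^*M$, and let $\alpha$ be a 1-form on $M$. The Cartan form on $E$ is $\theta_\alpha=\pi_E^*\alpha+\theta_E$, where $\pi_E$ is the projection and $\theta_E$ the restriction of the canonical 1-form. Let $\phi\colon I\to M$ be an injective immersion tangent to $S$.

In a tubular neighbourhood of $\phi$ choose coordinates $(t,x)\in\mathbb R\times\mathbb R^n$ with $\phi(t)=(t,0)$. Choose also a frame $\partial_t+f_0,f_1,\dots,f_m$ of $S$ with $dt(f_i)=0$ and $f_0(t,0)=0$. If $M$, $S$ and $\phi$ are analytic, these choices can be made analytic by means of an analytic Riemannian metric.

A graph $t\mapsto(t,x(t))$ is tangent to $S$ if and only if $\dot x=f_0+\sum u_if_i$ for some $u$. Its action is $\int_I g\,dt$, with $g=\alpha(\partial_t+f_0+\sum u_if_i)$. We therefore study the more general problem

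$$\dot x=f(t,x,u),\qquad f(t,0,0)=0,\qquad \text{action }\int_I g(t,x,u)\,dt, \tag{2.1}$$

and write $\phi$ for the solution $x=0$, $u=0$. We call the system *affine* if $f$ is affine in $u$, and *analytic* if $f$ is analytic in $(t,x,u)$ near $I\times\{0\}\times\{0\}$. The cost $g$ only has to be smooth.

To allow end conditions on the input, we fix a closed subspace $\mathcal U\subset C^\infty(I,\mathbb R^m)$ which contains all functions with compact support in $(a,b)$. For distributions, $\mathcal U$ is the whole space.

**DEFINITION 2.1.** A *real variation* of $\phi$ is a family $(x_\varepsilon,u_\varepsilon)$ of solutions of (2.1), smooth in $(\varepsilon,t)$ for small real $\varepsilon$, such that

$$(x_0,u_0)=(0,0),\qquad u_\varepsilon\in\mathcal U,\qquad x_\varepsilon(a)=x_\varepsilon(b)=0 .$$

For an analytic system, a *complex variation* is defined in the same way, with $x_\varepsilon(t)\in\mathbb C^n$, $u_\varepsilon\in\mathcal U_{\mathbb C}$ and $f$ extended holomorphically. The *velocity* of a variation is $\partial_\varepsilon u_\varepsilon|_{\varepsilon=0}$. The sets of velocities are denoted by $T_{\mathbb R}$ and $T_{\mathbb C}$.

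For an input $v$, let $\xi_v$ solve $\dot\xi=f_x\xi+f_uv$, $\xi(a)=0$, with derivatives taken along $\phi$. Put

$$K=\{v\in\mathcal U\mid \xi_v(b)=0\},\qquad \ell(v)=\int_I(g_x\xi_v+g_uv)\,dt .$$

Thus $K$ is the space of *formal variations*, and $\ell$ is the first variation of the action. We extend $\ell$ complex linearly. The *corank* of $\phi$ is the codimension of the image of $v\mapsto\xi_v(b)$, and $\phi$ is *normal* if its corank is zero.

**DEFINITION 2.2.** The curve $\phi$ is *stationary*, *complex stationary* or *formally stationary* if $\ell$ vanishes on $T_{\mathbb R}$, $T_{\mathbb C}$ or $K$, respectively.

We have $T_{\mathbb R}\subset K$ and $T_{\mathbb C}\subset K_{\mathbb C}$, so formal stationarity implies the other two properties.

For distributions, the first and third notions are those of Bus. Indeed, any variation can be reparametrized as a graph for small $\varepsilon$ without changing the action. Likewise, a formally admissible vector field along $\phi$ is the sum of some $\xi_v$, $v\in K$, and a field tangent to $\phi$, which does not contribute.

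A *multiplier* is a row vector function $p$ which satisfies, along $\phi$,

$$\dot p=g_x-pf_x,\qquad g_u=pf_u . \tag{2.2}$$

For distributions, (2.2) describes the lifts $\eta\colon I\to E$ of $\phi$ which are characteristic curves of $d\theta_\alpha$; here $p$ is the $dx$-component of $\alpha+\eta$. So Bus's theorem takes the following form.

**PROPOSITION 2.3.** *The curve $\phi$ is formally stationary if and only if it has a multiplier.*

PROOF. If $p$ solves the first equation of (2.2), integration of $\frac{d}{dt}(p\xi_v)$ gives

$$\ell(v)=p(b)\xi_v(b)+\int_I(g_u-pf_u)v\,dt .$$

Now $\ell$ vanishes on $K$ if and only if $\ell(v)=p_b\,\xi_v(b)$ on $\mathcal U$ for some covector $p_b$. By the formula, this says that the solution with $p(b)=p_b$ satisfies $g_u=pf_u$. □

We say that *the multiplier rule holds on $I$* if, for every smooth $g$, stationarity of $\phi$ implies the existence of a multiplier.

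**EXAMPLE 2.4.** Take the familiar system $\dot x_1=u$, $\dot x_2=x_1^2$, with $g=x_1$. The end conditions force $x_1\equiv0$ in every real variation, so $\phi$ is stationary. But (2.2) requires both $p_1=0$ and $\dot p_1=1$. Hence Proposition 5.3 and Corollary 5.4 of BUS [1982] are false as stated, and so is his conjecture. Note that $\int\xi^2dt=0$ has many complex solutions with $\int\xi\,dt\ne0$.

## 3. THE LEADING PART OF THE RESTRICTIONS

Let $\Phi_t$ be the flow of $f(t,\cdot,0)$ from time $a$. The substitution $x=\Phi_t(y)$ turns (2.1) into

$$\dot y=G(t,y,u),\qquad G(t,y,0)=0 . \tag{3.1}$$

For a multi-index $\nu\ne0$ and an integer $i\ge0$, we call the vector field

$$X_{\nu,i}(t)=\partial_t^i\partial_u^\nu G(t,\cdot,0)$$

a *generator* of weight $|\nu|$. Let $L_k(t)$ be the real span of the generators at time $t$ and their iterated brackets, of total weight at most $k$. Put

$$D_k(t)=\{X(0)\mid X\in L_k(t)\},\qquad D_0(t)=0 .$$

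For an affine system, $\Phi_{t*}D_k(t)$ is spanned by the values at $\phi(t)$ of those brackets of $\partial_t+f_0,f_1,\dots,f_m$ which have between one and $k$ factors from $f_1,\dots,f_m$.

**DEFINITION 3.1.** The curve $\phi$ is *equiregular* if each $\dim D_k(t)$ is independent of $t$, and $D_k(t)=\mathbb R^n$ for large $k$.

By semicontinuity of rank, a curve tangent to a bracket generating distribution is equiregular on every subinterval of some open dense subset of $I$.

*Every analytic system reduces to the equiregular case.* First, $D_k(t)$ is spanned by analytic functions of $t$ all of whose derivatives lie in $D_k(t)$. Hence it does not depend on $t$.

Next, by NAGANO [1966], a Lie algebra of analytic vector fields has through each point an analytic integral manifold, whose tangent spaces consist of the values of the algebra. Choose coordinates $(y',y'')$ in which the integral manifold of $\bigcup_kL_k(a)$ through $0$ is $y''=0$. The Taylor series of $G''(t,y',0,u)$ in $(t,u)$ at $(a,0)$ vanishes. So this function is identically zero, also for complex $y'$ and $u$.

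All variations and all $\xi_v$ therefore stay in $y''=0$. Restriction to this submanifold changes none of $K$, $\ell$, $T_{\mathbb R}$, $T_{\mathbb C}$. It does not increase the corank, and it makes $\phi$ equiregular.

From here to the end of Section 5, $\phi$ is equiregular, and analytic systems are understood to have been restricted in this way. Put $d_k=\dim D_k-\dim D_{k-1}$. Let $w_1\le\dots\le w_n$ be the list in which each $k$ occurs $d_k$ times. We give weight $w_j$ to $y_j$ and weight $1$ to each $u_i$, and we write $\delta_\varepsilon y=(\varepsilon^{w_j}y_j)_j$.

**PROPOSITION 3.2.** *There are coordinates $y$ centred at $0$, independent of $t$ and analytic if the system is, with the following properties for all $t$. The space $D_k(t)$ is spanned by the $\partial/\partial y_j$ with $w_j\le k$. The Taylor series of the component $G_j$ in $(y,u)$ has no terms of weight less than $w_j$.*

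The proof is given in Appendix A. We fix such coordinates. Let $\hat G_j$ be the part of $G_j$ of weight exactly $w_j$. We call

$$\dot y=\hat G(t,y,v) \tag{3.2}$$

the *leading part* of the system.

Every term of $\hat G_j$ contains an input variable, so $\hat G_j$ involves only those $y_i$ with $w_i<w_j$. Hence (3.2) is solved by successive integrations for every bounded measurable input $v$, real or complex. All such inputs are admitted in (3.2).

Let $\Theta_v$ be the transition map of (3.2) from time $a$ to time $b$, and put

$$P(v)=\Theta_v(0).$$

The map $\Theta_v$ is a polynomial diffeomorphism. It depends continuously on $v$ under bounded convergence almost everywhere. Moreover,

$$\Theta_{\varepsilon v}\circ\delta_\varepsilon=\delta_\varepsilon\circ\Theta_v,\qquad \Theta_{v+v'}=\Theta_{v'}\circ\Theta_v, \tag{3.3}$$

where the second identity requires the support of $v$ to precede that of $v'$. If $v$ ranges over a finite dimensional space, then $\Theta_v(y)_j$ is a polynomial in $(y,v)$, homogeneous of weight $w_j$. In particular, $P_j$ is a form of degree $w_j$.

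**PROPOSITION 3.3.** *For every subinterval $J$ there is a finite dimensional space of smooth real inputs, with compact support in the interior of $J$, on which $P$ attains rank $n$.*

This is proved in Appendix B.

**DEFINITION 3.4.** An input $v$ is a *loop* if $P(v)=0$. The loop is *regular* if there are inputs $h_1,\dots,h_n$ such that $s\mapsto P(v+\sum s_ih_i)$ has rank $n$ at $s=0$.

A smooth system $\dot y=\tilde G(t,y,u)$ has *the same leading part* as (3.1) if, for all $j$ and $t$, the difference $\tilde G_j-\hat G_j$ has no Taylor terms of weight at most $w_j$. We do not require $\tilde G(t,y,0)=0$.

If we approximate $v$ and the $h_i$ boundedly almost everywhere, the polynomial maps in this definition converge together with their derivatives. So the $h_i$ can be taken smooth with compact support in $(a,b)$. Since nondegenerate zeros persist, the existence of a real regular loop implies the existence of one in $\mathcal U$.

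**PROPOSITION 3.5.** *The following statements hold for every system with leading part (3.2).*

(i) *$K=\{v\in\mathcal U\mid P_j(v)=0\text{ whenever }w_j=1\}$, and the corank is $c=n-d_1$.*

(ii) *Every velocity is a loop.*

(iii) *Every regular loop in $\mathcal U$ belongs to $T_{\mathbb R}$. If the system is analytic, every regular loop in $\mathcal U_{\mathbb C}$ belongs to $T_{\mathbb C}$.*

PROOF. By Taylor's formula, the function

$$G^\varepsilon_j(t,z,v)=\varepsilon^{-w_j}\tilde G_j(t,\delta_\varepsilon z,\varepsilon v)$$

extends smoothly to $\varepsilon=0$, with value $\hat G_j$. This holds for $(z,v)$ in any bounded set, complex in the analytic case.

Let $u_\varepsilon=\varepsilon v_\varepsilon$, with $v_\varepsilon$ smooth in $(\varepsilon,t)$. For small $\varepsilon$ the trajectory from $0$ is $y_\varepsilon=\delta_\varepsilon z_\varepsilon$, where

$$\dot z_\varepsilon=G^\varepsilon(t,z_\varepsilon,v_\varepsilon),\qquad z_\varepsilon(a)=0 .$$

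This solution depends smoothly on parameters, and $z_0(b)=P(v_0)$.

Differentiating $y_\varepsilon(b)$ at $\varepsilon=0$ gives the components $P_j(v_0)$ for $w_j=1$, and zero for $w_j>1$. These linear forms are independent by Proposition 3.3. This proves (i).

Every variation has an input of the above form, with $z_\varepsilon(b)=0$ for $\varepsilon\neq0$. Letting $\varepsilon\to0$ proves (ii).

For (iii), use the input $\varepsilon(v+\sum s_ih_i)$. The implicit function theorem solves $z(b)=0$ for $s=s(\varepsilon)$, with $s(0)=0$. This gives a variation with velocity $v$. □

Propositions 3.2, 3.3 and 3.5 remain valid, in the same coordinates, when $I$ is replaced by a subinterval. Hence so do the results below.

## 4. THE MULTIPLIER RULE

In view of Proposition 3.5, we have to find enough regular loops to span $K$. We do this by studying the ideal generated by the $P_j$.

Choose $n+2$ disjoint subintervals, numbered from left to right. Let $V_1,\dots,V_{n+2}$ be spaces of inputs supported in them, as in Proposition 3.3.

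**PROPOSITION 4.1.** *Let $V$ be any finite dimensional space of real inputs which contains $V_1,\dots,V_{n+2}$. Let $Z\subset V_{\mathbb C}$ be the zero set of $P$, and let $\Sigma\subset V_{\mathbb C}$ be the set where $P|_{V_{\mathbb C}}$ has rank less than $n$. Then:*

(i) *$\Sigma$ has codimension at least $n+2$;*

(ii) *$Z$ has codimension $n$, and $P_1,\dots,P_n$ generate a prime ideal in the ring of polynomials on $V_{\mathbb C}$.*

PROOF. (i) For each $i$ there is an $n\times n$ minor $\Delta_i(y,v_i)$ of $\partial\Theta_{v_i}(y)/\partial v_i$, $v_i\in(V_i)_{\mathbb C}$, with $\Delta_i(0,\cdot)\ne0$. It is homogeneous of weight $d=\sum_j(w_j-1)$ in $(y,v_i)$. So for any fixed $y\in\mathbb C^n$, the part of $\Delta_i(y,\cdot)$ of degree $d$ is $\Delta_i(0,\cdot)$. Thus $\Delta_i(y,\cdot)$ is a nonzero polynomial for *every* $y$.

Let $W=(V_1\oplus\dots\oplus V_{n+2})_{\mathbb C}$. For $v=\sum v_i\in W$, formula (3.3) gives

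$$P(v)=\Theta_{v_{n+2}}\circ\dots\circ\Theta_{v_1}(0).$$

All transition maps are diffeomorphisms. So $v\in\Sigma$ implies

$$\Delta_i\big(P(v_1+\dots+v_{i-1}),\,v_i\big)=0,\qquad i=1,\dots,n+2 .$$

Once $v_1,\dots,v_{i-1}$ are given, the $i$-th equation confines $v_i$ to a proper algebraic subset. Counting fibre dimensions, we find $\dim(\Sigma\cap W)\le\dim W-(n+2)$.

The set $\Sigma$ is defined by homogeneous equations. Each of its irreducible components therefore contains $0$ and meets $W$. Hence

$$\dim\Sigma\le\dim(\Sigma\cap W)+\operatorname{codim}W\le\dim V-(n+2).$$

(ii) The set $Z$ contains $0$, and each of its components has codimension at most $n$. By (i), no component lies in $\Sigma$. So each has codimension exactly $n$, and $Z\cap\Sigma$ has codimension at least two in $Z$.

We now use Serre's criterion for complete intersections (EISENBUD [1995, Proposition 18.13 and Theorem 18.15]). It states the following. If $n$ complex polynomials define a set of codimension $n$, and their Jacobian has rank $n$ outside a subset of codimension at least two in it, then the quotient by the ideal they generate is a finite product of integral domains.

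Our set $Z$ is a cone, hence connected. So the product has only one factor. □

We can now prove the main theorem.

**THEOREM 4.2.** *Let $\phi$ have corank $c$.*

(A) *Suppose that the system is analytic. Then every element of $K_{\mathbb C}$ is a sum of at most $c+2$ elements of $T_{\mathbb C}$, and the $C^\infty$ closure of $T_{\mathbb C}$ is the set of loops in $\mathcal U_{\mathbb C}$. For every smooth cost, $\phi$ is complex stationary if and only if it has a multiplier.*

*In particular, if $M$, $S$ and $\phi$ are analytic and $\alpha$ is smooth, then $\phi$ is complex stationary if and only if it lifts to a characteristic curve of $d\theta_\alpha$ in $E$.*

(B) *Suppose that the system is analytic or $\phi$ is equiregular, and that there is a real regular loop. Then every element of $K$ is a sum of at most $c+2$ elements of $T_{\mathbb R}$, and the multiplier rule holds on $I$. The same is true for every system with the same leading part.*

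PROOF. Let $\mathbb F=\mathbb C$ in case (A) and $\mathbb F=\mathbb R$ in case (B), and fix $v\in K_{\mathbb F}$. Choose $V\subset\mathcal U$ as in Proposition 4.1, with $v\in V_{\mathbb F}$. In case (B), let $V$ also contain a real regular loop and its directions $h_i$. Put

$$Z^\circ=(Z\setminus\Sigma)\cap V_{\mathbb F},\qquad K_V=K_{\mathbb F}\cap V_{\mathbb F}.$$

The set $Z^\circ$ is nonempty: in case (A) by Proposition 4.1, and in case (B) by the choice of $V$. It is invariant under multiplication by nonzero scalars. By Proposition 3.5 it is contained in $T_{\mathbb F}$, and it is a submanifold of $K_V$ of codimension $n-d_1=c$ over $\mathbb F$.

We claim that $Z^\circ$ spans $K_V$. Let $\mu$ be a linear form on $V_{\mathbb F}$ which vanishes on $Z^\circ$. Then its complex linear extension vanishes on a nonempty open piece of $Z$. In case (B) this is because, near a point of $Z^\circ$, the set $Z$ is the graph of a holomorphic map with real Taylor coefficients.

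Since $Z$ is irreducible, $\mu$ vanishes on all of $Z$. The ideal $(P_1,\dots,P_n)$ is prime, so the Nullstellensatz gives $\mu=\sum A_jP_j$ with polynomials $A_j$. Comparing terms of degree one, we see that $\mu$ is a linear combination of the $P_j$ with $w_j=1$. Thus $\mu$ vanishes on $K_V$, which proves the claim.

Take $z_0\in Z^\circ$. By the claim, there are $z_1,\dots,z_c\in Z^\circ$ which span a complement of $T_{z_0}Z^\circ$ in $K_V$. The map

$$Z^\circ\times\mathbb F^c\to K_V,\qquad (z,s)\mapsto z-z_0+\sum_{i=1}^cs_iz_i,$$

is a local diffeomorphism at $(z_0,0)$. Its image therefore contains $\rho v$ for small $\rho>0$. Dividing by $\rho$ writes $v$ as a sum of at most $c+2$ elements of $Z^\circ\subset T_{\mathbb F}$.

Consequently, $\ell$ vanishes on $T_{\mathbb F}$ if and only if it vanishes on $K$. The statements about multipliers now follow from Proposition 2.3. The system entered this argument only through Proposition 3.5, which gives the last sentence of (B).

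Finally, the loops form a closed set which contains $T_{\mathbb C}$. Any loop in $\mathcal U_{\mathbb C}$ lies in $Z$ for a suitable $V\subset\mathcal U$, and $Z\setminus\Sigma$ is dense in $Z$. This proves the statement about the closure. □

Note that the proof of (B) needs just one real regular loop. That loop may be supported in an arbitrarily short subinterval, while the multiplier is obtained on all of $I$.

## 5. THE REAL VARIATIONAL PROBLEM

We next ask when a real regular loop exists. All inputs in this section are real.

Write $y^{(k)}$ for the block of coordinates of weight $k$, and $y^{<k}$ for those of smaller weight. The same notation is used for $P$. We identify the space of the $y^{(k)}$ with $D_k/D_{k-1}=\mathbb R^{d_k}$. For a subinterval $J$, put

$$\Gamma_k(J)=\{P^{(k)}(v)\mid v\text{ is supported in }J,\ P^{<k}(v)=0\}.$$

This set is invariant under multiplication by nonnegative scalars.

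**DEFINITION 5.1.** A nonzero linear form $\lambda$ on $D_k/D_{k-1}$ is a *one-sided covector of order $k$ on $J$* if $\lambda\ge0$ on $\Gamma_k(J)$. The interval $J$ is *two-sided* if it carries no one-sided covector of any order.

By Proposition 3.3 there are no one-sided covectors of order one. Those of order two correspond to abnormal covectors with a nonzero semidefinite second variation, as in Example 2.4.

**LEMMA 5.2.** *Let $J_1,\dots,J_{d_k}$ be disjoint subintervals without one-sided covectors of order $k$. If $y^{<k}=0$, there is an input $v$, supported in their union, with $\Theta_v(y)^{<k}=0$ and $\Theta_v(y)^{(k)}=0$.*

PROOF. A convex cone other than $\mathbb R^{d_k}$ lies in a closed half-space. So the convex cone generated by each $\Gamma_k(J_i)$ is all of $\mathbb R^{d_k}$.

We use the following theorem of BÁRÁNY [1982]. If a vector lies in the convex cone generated by each of $d$ subsets of $\mathbb R^d$, then it is a nonnegative combination of $d$ vectors, one from each subset. It gives

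$$-y^{(k)}=\sum_iP^{(k)}(v_i),$$

with $v_i$ supported in $J_i$ and $P^{<k}(v_i)=0$.

The components of $\hat G$ of weight at most $k$ depend on $y$ only through $y^{<k}$. Hence $\Theta_{v_i}$ preserves the set $y^{<k}=0$, and on this set it adds $P^{(k)}(v_i)$ to $y^{(k)}$. So we may take $v=\sum v_i$. □

**THEOREM 5.3.** *Suppose that the system is analytic or $\phi$ is equiregular, and let $c=n-d_1$.*

(i) *Assume that $(a,b)$ contains $c$ disjoint two-sided subintervals, or that $c=1$ and $I$ is two-sided. Then there is a real regular loop. Hence the multiplier rule holds on $I$ for every system with the same leading part.*

(ii) *If a subinterval $J$ is not two-sided, then the multiplier rule fails on $J$ for some system with the same leading part. This system can be chosen analytic if the given one is analytic, and affine if the given one is affine.*

*Consequently, the rule holds on every subinterval, for every system with the same leading part, if and only if every subinterval is two-sided. For $c=1$ this equivalence holds for each subinterval separately.*

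PROOF. (i) Suppose first that $c$ two-sided intervals are given. Choose two more subintervals to the left of them. On the first, take an input at which $P$ has rank $n$, as in Proposition 3.3. On the second, steer $y^{(1)}$ to zero. This is possible because $\Theta_v(y)^{(1)}=y^{(1)}+P^{(1)}(v)$ and $P^{(1)}$ is onto there.

Now apply Lemma 5.2 for $k=2,3,\dots$ in turn, each time using the next $d_k$ of the given intervals. Since $\sum_{k\ge2}d_k=c$, there are enough of them. The resulting input is a loop. It is regular, because the transition maps after the first subinterval are diffeomorphisms.

Next suppose that $c=1$ and $I$ is two-sided. Then $P_n$ takes both signs on $\ker P^{(1)}$. Choose $V$ as in Proposition 4.1 such that $P_n$ takes both signs on $K'=V\cap\ker P^{(1)}$. The space $K'$ has codimension $n-1$ in $V$. So the real algebraic set $\Sigma\cap K'$ has codimension at least three in $K'$. Its complement is dense and connected, and therefore contains a zero of $P_n$. This zero is a regular loop.

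In both cases Theorem 4.2 (B) applies.

(ii) Let $\lambda$ be one-sided of order $k\ge2$ on $J$. Choose a vector $e$ in the block of weight $k$ with $\lambda(e)=1$. Put $\omega=y^{(1)}$ if the system is affine, and $\omega=u$ otherwise. Consider

$$\dot y=\hat G(t,y,u)+|\omega|^{2k}e . \tag{5.1}$$

The added term has weight $2k>k$, so (5.1) has the same leading part. It is analytic or affine when the given system is.

A trajectory of (5.1) on $J$ from $0$ to $0$ satisfies

$$P^{<k}(u)=0,\qquad \lambda P^{(k)}(u)+\int_J|\omega|^{2k}dt=0 .$$

Both terms of the sum are nonnegative, so $\omega\equiv0$. Thus $\phi|_J$ is stationary for every cost of the form $g=\langle r(t),\omega\rangle$.

Along trajectories from $0$, the function $\omega$ depends linearly on the input. Writing it as $\omega_v$, we have $\ell(v)=\int_J\langle r,\omega_v\rangle dt$.

There is a formal variation $v$ with $\omega_v\not\equiv0$. If $\omega=u$, this holds because $K$ has finite codimension. In the affine case we have $d_1\ge1$, since otherwise all generators and their brackets would vanish at $0$. We then add two inputs which are supported in disjoint subintervals and have opposite nonzero values of $P^{(1)}$.

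Choose a polynomial $r$ with $\ell(v)\ne0$. By Proposition 2.3, there is no multiplier.

The final assertions follow by applying (i) and (ii) on each subinterval. □

If the given system comes from a distribution, then so does (5.1), and the cost comes from the 1-form $g\,dt$. So the equivalence also holds within the class of distributions.

We now give a condition which can be checked by computing brackets. For an affine system write $G=\sum u_iF_i(t)$, and let $H_k(t)$ be the span of the values at $0$ of the brackets of length $k$ of $F_1(t),\dots,F_m(t)$. For other systems put $H_k(t)=0$.

**PROPOSITION 5.4.** *Suppose that the system is analytic or $\phi$ is equiregular. Suppose also that on some subinterval $J_0$*

$$D_k=D_{k-1}+H_k(t)\qquad\text{for all even }k\ge 2\text{ and all }t\in J_0 . \tag{5.2}$$

*Then every subinterval of $J_0$ is two-sided. Hence there is a real regular loop, and the multiplier rule holds on all of $I$.*

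PROOF. Suppose not. Let $k$ be the least order of a one-sided covector on any subinterval of $J_0$, and let $\lambda$ be such a covector on $J\subset J_0$.

By minimality and Lemma 5.2, any point can be steered into the set $y^{<k}=0$ on any subinterval of $J_0$. Combined with Proposition 3.3, this gives:

$(*)$ Every subinterval of $J_0$ supports an input $v_*$ with $P^{<k}(v_*)=0$, at which $P$ has rank $n$ in directions supported in that subinterval.

In particular, $\Gamma_k(J)$ has interior points. If $k$ is odd, we also have $\Gamma_k(J)=-\Gamma_k(J)$. Then $\lambda$ vanishes on an open set, which is a contradiction.

So $k$ is even. Divide $J$ into a left half $J'$ and a right half $J''$, and fix $t$ in the interior of $J'$. By (5.2), $\lambda$ does not vanish on $H_k(t)$. In particular, the system is affine.

Write $\hat G=\sum v_i\hat F_i(t)$. For a bracket of length $k$, replacing each $F_i$ by $\hat F_i$ does not change the block of weight $k$ of its value at $0$. So some bracket $X$ of length $k$ in the fields $\pm\hat F_i(t)$ has $\lambda(X(0))<0$.

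The corresponding commutator of flows, each run for time $\tau$, maps $0$ to $\tau^kX(0)+O(\tau^{k+1})$. By homogeneity this point equals $\delta_\tau q$, where $q$ is the point obtained for $\tau=1$. Hence $q^{<k}=0$ and $\lambda(q^{(k)})<0$.

Imitate this sequence of flows by a step input $v_\sigma$ on $[t,t+\sigma]$, with amplitude proportional to $1/\sigma$. Then $P(v_\sigma)\to q$ as $\sigma\to0$.

It remains to correct the lower blocks. By $(*)$ on $J''$ and the implicit function theorem, all $y^{<k}$ in a neighbourhood $\Omega$ of $0$ can be steered to $0$ on $J''$ by inputs bounded by a constant $C$. By (3.3), the points of $\delta_\rho\Omega$ need only inputs bounded by $C\rho$. So $P^{<k}(v_\sigma)$ can be steered to $0$ by inputs which tend to zero uniformly as $\sigma\to0$.

Therefore $q^{(k)}$ lies in the closure of $\Gamma_k(J)$. This contradicts $\lambda(q^{(k)})<0$. So all subintervals of $J_0$ are two-sided, and Theorem 5.3 (i) applies. □

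Condition (5.2) contains two familiar hypotheses. One is that all weights are odd, which is Hermes's condition for local controllability (SUSSMANN [1983]). The other is $D_1+H_2(t)=\mathbb R^n$, which says that no abnormal covector satisfies Goh's condition at time $t$.

## 6. THE NONLINEAR OPTIMAL CONTROL PROBLEM

Consider a control system $\dot q=f(q,u)$ on a fibre bundle $B\to Q$, with a smooth cost $g\colon B\to\mathbb R$, fixed time and fixed end points. Let $\zeta\colon I\to B$ be a smooth trajectory together with its input.

In fibred coordinates moving with $\zeta$, the problem takes the form (2.1). End conditions on the input determine $\mathcal U$. The resulting system is analytic if the control system and $\zeta$ are both analytic. With $H=g-pf$, the system equation and (2.2) become

$$\dot q=-\frac{\partial H}{\partial p},\qquad \dot p=\frac{\partial H}{\partial q},\qquad \frac{\partial H}{\partial u}=0 . \tag{6.1}$$

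We obtain the following replacement for Corollary 5.4 of BUS [1982]. The system need not be affine.

**COROLLARY 6.1.** (i) *If the control system and $\zeta$ are analytic, then $\zeta$ is complex stationary if and only if (6.1) has a solution $p$ along $\zeta$.*

(ii) *Suppose that the control system and $\zeta$ are analytic, or that they are smooth and $\zeta$ is equiregular. Assume the hypothesis of Theorem 5.3 (i) or of Proposition 5.4. Then $\zeta$ is stationary if and only if (6.1) has a solution $p$ along $\zeta$.*

PROOF. Part (i) is Theorem 4.2 (A). In part (ii) there is a real regular loop, so Theorem 4.2 (B) applies. □

The following examples show the range of these results and the role of their assumptions.

**EXAMPLE 6.2.** Consider $\dot x_0=u$, $\dot x_j=x_0^{2j+1}$ for $j=1,\dots,c$, along the zero solution. The corank is $c$, and the second variation of the end point map vanishes identically. The weights are $1,3,\dots,2c+1$. By Proposition 5.4 and Theorem 4.2 (B), the rule holds with real variations for every system with this leading part.

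**EXAMPLE 6.3.** Analyticity of $\zeta$ cannot be omitted from Corollary 6.1 (i), even for a polynomial affine system. On $I=[0,3]$ take

$$\dot x_i=u_i\ \ (i=1,2,3),\qquad \dot x_4=x_1x_3,\qquad \dot x_5=x_2x_4^2,\qquad g=x_2x_4,$$

along the trajectory $(\rho_1(t),\rho_2(t),0,0,0)$. Here $\rho_1$ is smooth and vanishes on $[1,2]$, but does not vanish identically on $[0,1]$ or on $[2,3]$. The smooth function $\rho_2$ is supported in $[1,2]$ and has integral $1$.

The linearized equation $\dot\xi_4=\rho_1\xi_3$ shows that $\xi_4$ equals a constant $\kappa$ on $[1,2]$. Hence $\ell=\kappa$. Along any complex variation,

$$0=x_5(3)=\varepsilon^2\kappa^2+O(\varepsilon^3),$$

so $\kappa=0$. The trajectory is therefore complex stationary.

On the other hand, choose $\xi_3$ with compact support in $(0,3)$ and

$$\int_0^1\rho_1\xi_3\,dt=1=-\int_2^3\rho_1\xi_3\,dt .$$

This gives a formal variation with $\kappa=1$. So there is no multiplier.

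**EXAMPLE 6.4.** The change of system in Theorem 5.3 (ii) cannot be avoided. Take $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1^2x_2^2$ along the zero solution, with $\mathcal U=C^\infty(I,\mathbb R^2)$. There is a one-sided covector of order four. Yet every $v\in K$ is the sum of the real velocities $(v_1,0)$ and $(0,v_2)$, so the rule holds. It fails once $x_1^6+x_2^6$ is added to the last equation.

## 7. CONCLUSIONS

For analytic restrictions and an analytic curve, the formal variations are spanned by the velocities of exact complex variations, however degenerate the curve may be. For such data, and for smooth equiregular data, real variations can fail to produce a multiplier only if some subinterval carries a one-sided covector.

The real criterion is necessary and sufficient when the rule is required on all subintervals and for all systems with a given leading part. On a single interval we have proved such an equivalence only in corank one. We have not characterized the individual systems, such as that of Example 6.4, for which the rule holds in spite of a one-sided covector. Smooth curves which are not equiregular are also not covered.

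## APPENDIX A: PROOF OF PROPOSITION 3.2

For $s\ge0$, let $A_s(t)$ be the span of the functionals

$$h\mapsto(X_1\cdots X_ph)(0),\qquad p\ge0,\quad X_i\in L_{k_i}(t),\quad k_1+\dots+k_p\le s .$$

They depend only on the $s$-jet of $h$ at $0$. Expanding brackets shows that products of generators already span $A_s(t)$.

First fix $t$. Choose $Y_j\in L_{w_j}(t)$ such that, for each $k$, the vectors $Y_j(0)$ with $w_j\le k$ form a basis of $D_k(t)$. We claim that $A_s(t)$ is spanned by the ordered products $Y^\mu=Y_1^{\mu_1}\cdots Y_n^{\mu_n}$ with $\sum w_j\mu_j\le s$.

We use induction on the number $p$ of factors. Each $X_i$ is a linear combination of the $Y_j$ with $w_j\le k_i$ and of an element of $L_{k_i}(t)$ which vanishes at $0$. Expand the product accordingly.

Exchanging two adjacent factors changes a product by one with $p-1$ factors and the same bound on the weight. By induction, we may therefore permute the factors freely. If some factor vanishes at $0$, move it to the left; the functional then becomes zero. Otherwise put the factors in order. This proves the claim.

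Introduce coordinates by the map

$$y\mapsto\exp(y_nY_n)\circ\dots\circ\exp(y_1Y_1)(0).$$

They are analytic if the system is. In these coordinates $(Y^\mu h)(0)=\partial_y^\mu h(0)$. Hence

$$A_s(t)=\operatorname{span}\Big\{\partial_y^\mu|_0\ \Big|\ \sum_j w_j\mu_j\le s\Big\}. \tag{A.1}$$

By equiregularity, (A.1) shows that $\dim A_s(t)$ does not depend on $t$. The products of generators depend smoothly on $t$, and by Leibniz's rule their derivatives again lie in $A_s(t)$. A local frame of $A_s(t)$ thus satisfies a linear differential equation, so the subspace $A_s(t)$ itself is constant. Therefore (A.1) holds for all $t$ in the coordinates constructed at $t=a$.

By (A.1), a function is annihilated by $A_s$ if and only if it has no Taylor terms of weight at most $s$. In particular, $y_j$ is annihilated by $A_{w_j-1}$. If $X\in L_k(t)$ and $w_j>k$, it follows that $Xy_j$ is annihilated by $A_{w_j-k-1}$. So $Xy_j$ has no terms of weight less than $w_j-k$.

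Applied to $X=X_{\nu,0}(t)$, this gives the assertion about $G_j$. It also shows that $D_k(t)$ lies in the span of the $\partial/\partial y_j$ with $w_j\le k$. The two spaces have the same dimension, so they are equal. □

## APPENDIX B: PROOF OF PROPOSITION 3.3

Let $\mathcal U_J$ be the space of smooth real inputs with compact support in the interior of $J$. We first show that a polynomial $h$ with $h\circ P=0$ on $\mathcal U_J$ is zero. By (3.3), we may assume that $h$ is homogeneous of some weight $s$. By continuity, $h\circ P$ also vanishes on step inputs supported in $J$.

Take $t_1<\dots<t_p$ in the interior of $J$, and vectors $c_1,\dots,c_p\in\mathbb R^m$. Consider the input equal to $c_i$ on $[t_i,t_i+\sigma_i]$ and zero elsewhere. Applying $\partial_{\sigma_1}\cdots\partial_{\sigma_p}$ to $h\circ P$ at $\sigma=0$ gives

$$\big(\hat G(t_1,\cdot,c_1)\cdots\hat G(t_p,\cdot,c_p)\,h\big)(0)=0 .$$

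Differentiate this identity with respect to the $t_i$ and the $c_i$. Then put $c_i=0$ and let all $t_i$ tend to one point $t$. With $\hat X_{\nu,i}(t)=\partial_t^i\partial_v^\nu\hat G(t,\cdot,0)$, we obtain

$$\big(\hat X_{\nu_1,i_1}(t)\cdots\hat X_{\nu_p,i_p}(t)\,h\big)(0)=0 \tag{B.1}$$

for all choices of indices and all $p\ge0$.

The field $\hat X_{\nu,i}$ lowers weights by exactly $|\nu|$. By Proposition 3.2, the difference $X_{\nu,i}-\hat X_{\nu,i}$ lowers them by less. So the hats may be removed from (B.1) whenever $\sum|\nu_l|\le s$. Thus $A_s$ annihilates $h$, and (A.1) gives $h=0$.

For a finite dimensional subspace $V\subset\mathcal U_J$, let $\mathfrak p_V\subset\mathbb R[y]$ be the ideal of all $h$ with $h\circ P=0$ on $V$. It is prime, being the kernel of a homomorphism into a polynomial ring. Chains of prime ideals in $\mathbb R[y]$ have bounded length, so some $\mathfrak p_V$ is minimal among these ideals.

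Since $\mathfrak p_{V+V'}\subset\mathfrak p_V\cap\mathfrak p_{V'}$, this ideal is contained in every $\mathfrak p_{V'}$. By the first part of the proof, it is zero.

So $P_1,\dots,P_n$ are algebraically independent on this $V$. In characteristic zero, $n$ algebraically independent polynomials have a nonzero $n\times n$ Jacobian minor. Hence $P|_V$ has rank $n$ at some real point. □
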